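# A Statistical–Computational Gap for Plurality Voting with Invalid Instruments and High Dimensional Covariates, under the Bipartite Planted Clique Conjecture

Claude

*Autonomous unpublished manuscript*

**Summary.** Two-stage hard thresholding with voting estimates a causal effect when the valid instruments form a plurality. Its high dimensional theory needs very sparse reduced forms, individually strong instruments and well separated instrument-specific ratios. We determine, up to logarithmic factors, how much strength and separation are needed.

We work in a linear model with normal errors, an unknown well-conditioned sub-Gaussian design and polynomially related dimensions. The valid instruments lead the vote by a fixed fraction of the relevant instruments, and the bounds defining the model are known. The sparsity may be of order $n/\log p$, provided it is polynomially smaller than $\sqrt p$.

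Without limits on computation, one threshold separates inconsistency from the rate of an oracle that knows the valid instruments. Under the bipartite planted clique conjecture, polynomial time methods have their own thresholds, which can be polynomially larger. In between, exhaustive search attains the oracle rate and no polynomial time estimator is uniformly consistent. We also find the optimal polynomial time rate above these thresholds, and both optimal rates under the majority rule with strong instruments and no separation.

## 1. Introduction

### 1.1. Motivation: Covariates Can Conceal Invalid Instruments

In an instrumental variables (IV) analysis, each relevant instrument proposes a value for the causal effect: the ratio of its two reduced-form coefficients. Valid instruments propose the true value. Guo, Kang, Cai and Small [2018] showed that the effect is identified when the valid instruments form the largest agreeing group. They estimated it by two-stage hard thresholding (TSHT) with voting, and allowed more covariates than observations.

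Their high dimensional theory has three restrictions. The sparsity $s$ is well below $\sqrt n$, every relevant instrument is strong (IN2), and unequal ratios are separated (IN3). They conjectured that separation is necessary and asked whether other methods could weaken it.

The answer depends on an interaction between covariates and invalid instruments. Suppose that many covariates are each slightly correlated with the outcome and with an unknown combination of the instruments. Then instruments that disagree can appear to agree. We show that the data can contain enough information to undo this distortion even when extracting it is as hard as detecting a planted biclique.

### 1.2. Prior Work

Kang et al. [2024] review inference with invalid instruments. Windmeijer et al. [2021] select instruments through overlapping intervals. Kang et al. [2022] and Guo [2023] give intervals that tolerate selection errors, and Lin et al. [2024] allow many weak instruments. Mei et al. [2026] treat several exposures, and Burman et al. [2026] study mode-based inference. The high dimensional procedures of Guo [2023] and Fan et al. [2022] rely on asymptotically normal debiased estimators. We know of no lower bound on computation for this model in that literature.

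For one regression coefficient with unknown design covariance, Cai and Guo [2017] obtained the rate $n^{-1/2}+s\log p/n$. It is attained in polynomial time. The closest computational result is by Xie and Huang [2026]. They give low-degree and sparse-CCA evidence of a barrier for testing a prespecified linear functional when $s\gg\sqrt n/\log p$. Their bounds leave no gap for loadings with at most $s$ nonzero entries, which is the relevant case when the valid instruments are known. Kotekal and Gao [2024] give sharp rates for a location parameter with mean-shift outliers, the analogue of our majority problem without covariates.

Several of our tools come from earlier work.

- The debiasing programs build on Javanmard and Montanari [2014]. Group versions appear in Mitra and Zhang [2016] and van de Geer and Stucky [2016].
- The semidefinite constraint is the dual certificate for sparse eigenvalues of d'Aspremont et al. [2007] and Berthet and Rigollet [2013].
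- Lemma 3 adapts the mixture argument of Cai and Guo [2017], and Lemma 4 is a standard moment matching argument.
- Our reduction converts bits to Gaussians as in Ma and Wu [2015]. It spreads the signal with a variant of the Bernoulli rotations of Brennan and Bresler [2020].

### 1.3. Our Contributions

Let $m$ bound the number of relevant instruments, let $g$ be their minimum strength, and let $\delta$ be the minimum distance between unequal ratios. With $p$ instruments and covariates in total, define

$$\lambda=\sqrt{\frac{\log p}{n}},\qquad \Delta=\frac{s\log p}{n},\qquad B=\min\{m^{1/4}\Delta,\sqrt\Delta\},\qquad \rho=\frac{\lambda+\Delta}{g\sqrt m},$$

$$\tau_0=\lambda+\frac{\Delta}{\sqrt m},\qquad \tau_1=\lambda+\frac{B}{\sqrt m},\qquad \tau_2=\lambda+\min\Big\{\Delta,\sqrt{\frac\Delta m}\Big\}. \tag{1}$$

Here $\rho$ is the oracle rate and $\tau_0\le\tau_1\le\tau_2$. Table 1 gives our main results.

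| | Any estimator | Polynomial time |
|---|---|---|
| Threshold for uniform consistency | $g\delta\gtrsim\tau_0$ | $g\delta\gtrsim\tau_1$ and $g\gtrsim\tau_2$ |
| Optimal error above the threshold | $\rho$ | $\rho+B^2/(mg^2\delta)$ |

Table 1: Results under the assumptions of Section 2, which include a plurality lead proportional to $m$. Entries are sharp up to powers of $\log p$. Necessity in the last column assumes the bipartite planted clique conjecture.

In the sparsity range of Guo et al. [2018], the three thresholds are of order $\lambda$. This confirms their conjecture up to logarithms. For larger $s$, part of the strength and separation that a method needs is needed only to make it fast. The cost of fast computation can then be the difference between root-$n$ accuracy and inconsistency.

These lower bounds do not follow from the difficulty of estimating the reduced-form vectors, because the target is a single number. The hard distributions must contain exact ties among the valid instruments, a clear winner, and separation between all other ratios. Our reduction produces such distributions with i.i.d. Gaussian data.

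Section 2 gives the model, Section 3 the procedure and Section 4 the theorems. Section 5 discusses their limits. All proofs are in the supplementary sections.

## 2. Model

Write $[d]=\{1,\dots,d\}$ and let $1_J$ be the indicator vector of a set $J$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute entry.

### 2.1. Models and Instrumental Variables Assumptions

We observe $n$ i.i.d. copies of an outcome $Y$, an exposure $D$, instruments $Z\in\mathbb R^{p_z}$ and covariates $X\in\mathbb R^{p_x}$. Put $W=(Z,X)$ and $p=p_z+p_x$. The same letters denote the data arrays. The model is

$$Y=D\beta+Z^{\mathsf T}\pi+X^{\mathsf T}\phi+e,\qquad D=Z^{\mathsf T}\gamma+X^{\mathsf T}\psi+\epsilon_2 .$$

Its reduced form is $Y=Z^{\mathsf T}\Gamma+X^{\mathsf T}\Psi+\epsilon_1$, where $\Gamma=\beta\gamma+\pi$. The relevant instruments are $\mathcal S=\{j:\gamma_j\ne0\}$. The valid ones are $\mathcal V=\{j\in\mathcal S:\pi_j=0\}$. The *ratio* of $j\in\mathcal S$ is $\Gamma_j/\gamma_j$.

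Fix $M\ge4$, $\eta\in(0,1/10]$ and $\nu\in(0,1/2)$. Constants $c,C$ depend only on these three numbers. We assume the following.

(R1) $W$ has mean zero and sub-Gaussian norm at most $M$. Its covariance $\Sigma$ is unknown and has eigenvalues in $[1/M,M]$.

(R2) $(\epsilon_1,\epsilon_2)$ is centred bivariate normal, is independent of $W$, and has variances at most $M$.

(R3) $|\beta|\le1$ and $|\mathcal S|\le m$. Each of $(\Gamma,\Psi)$ and $(\gamma,\psi)$ has at most $2s$ nonzero entries.

(IN2) $|\gamma_j|\ge g$ for all $j\in\mathcal S$.

All statements concern large $n$, along sequences with

$$n^\nu\le m\le s\le p^{1/2-\nu},\qquad n\le p\le n^{1/\nu},\qquad \min(p_z,p_x)\ge p/3,\qquad \Delta\le c_0, \tag{2}$$

where $c_0$ is a sufficiently small constant.

### 2.2. Identification of Model Parameters

The *plurality class* $\mathcal P$ consists of the distributions that satisfy (R1)–(R3), (IN2) and the next two conditions, for a given $\delta\in(0,1/20]$.

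(IN1-P) $|\mathcal V|\ge\eta m+\max_{b\ne\beta}|\{j\in\mathcal S:\Gamma_j/\gamma_j=b\}|$.

(IN3) Any two unequal ratios differ by at least $\delta$.

The *majority class* $\mathcal M$ replaces these two conditions by the following one, for a given $k\le(1-\eta)m/2$. It requires no separation.

(IN1-M) $|\mathcal S\setminus\mathcal V|\le k$ and $|\mathcal S|\ge2k+\eta m$.

In both classes $\beta$ is the most frequent ratio, so it is identified. Estimators may use the numbers that define the class.

DEFINITION 1. *An estimator has radius $r$ on a class if, for all large $n$, $\mathbf P(|\widehat\beta-\beta|\le r)\ge2/3$ for every distribution in the class.*

Suppose an interval has uniform coverage 0.9 and has length at most $r$ with probability 0.9. Then its midpoint has radius $r$. Lower bounds on the radius therefore apply to confidence intervals.

### 2.3. Computational Assumption

We use the bipartite planted clique conjecture of Brennan and Bresler [2020, Conjecture 2.3].

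(BPC) Let $N_1,N_2\to\infty$ be polynomially related and let $k_i=o(\sqrt{N_i})$. Under the null, an $N_1\times N_2$ matrix has i.i.d. Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. No sequence of randomized polynomial time tests has both error probabilities tending to zero.

As is customary, algorithms may sample normal variables, and we ignore the rounding of real numbers. See Ma and Wu [2015] for discretization.

## 3. Confidence Interval Estimation via Joint Debiasing and Voting

### 3.1. Estimators of the Reduced Forms

We describe the estimators of $\theta=(\Gamma,\Psi)$. Replacing $Y$ by $D$ gives those of $(\gamma,\psi)$. Let $K$ be a large constant and let $\widetilde\theta$ be the Lasso with penalty level $K\lambda$.

(D1) *One loading $w\in\mathbb R^p$.* Find $A\in\mathbb R^n$ with $\|A\|_2\le K\|w\|_2/\sqrt n$ and $\|W^{\mathsf T}A-w\|_\infty\le K\|w\|_2\lambda$. Estimate $w^{\mathsf T}\theta$ by $w^{\mathsf T}\widetilde\theta+A^{\mathsf T}(Y-W\widetilde\theta)$.

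For a set $J$ of instruments and $A\in\mathbb R^{n\times|J|}$, put

$$\widehat\theta_J=\widetilde\theta_J+A^{\mathsf T}(Y-W\widetilde\theta),\qquad R=A^{\mathsf T}W-(\mathrm I_p)_{J\cdot}. \tag{3}$$

We consider two choices of $A$.

(D2) *Exhaustive choice.* Require every column of $A$ to have norm at most $K/\sqrt n$. Require every submatrix of $R$ with at most $2s$ rows and $2s$ columns to have operator norm at most $K\sqrt\Delta$.

(D3) *Semidefinite choice, for $|J|\le2m$.* Find $A$ and a symmetric $Q$ with

$$\|A\|\le \frac K{\sqrt n},\qquad R^{\mathsf T}R\preceq\frac{Km}{n}\mathrm I_p+Q,\qquad\|Q\|_\infty\le K\sqrt m\,\lambda^2 .$$

In each case $A$ is computed from $W$ alone. By a Schur complement, (D3) is a semidefinite program of polynomial size. Program (D2) has exponentially many constraints.

We split the sample into three parts of equal size, one for each step below. This changes only constants. If a program is infeasible or a step is undefined, the output is zero.

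### 3.2. First Hard Thresholding: Screen for Relevant IVs

Compute a pilot estimate $\check\gamma$ and set $\widehat{\mathcal S}=\{j:|\check\gamma_j|\ge g/2\}$. The *exhaustive version* uses (D2) with $J=[p_z]$. The *polynomial time version* uses (D1) for each coordinate if $m\Delta\le1$, and the Lasso otherwise.

### 3.3. Second Hard Thresholding and Plurality Voting

Compute $\widehat\Gamma$ and $\widehat\gamma$ on $J=\widehat{\mathcal S}$. The exhaustive version uses (D2) and the polynomial time version uses (D3). Instrument $j\in\widehat{\mathcal S}$ votes for $b\in[-1,1]$ if

$$|\widehat\gamma_j|\ge g/2\qquad\text{and}\qquad|\widehat\Gamma_j-b\widehat\gamma_j|\le\delta|\widehat\gamma_j|/4 .$$

Let $\widetilde\beta$ receive the most votes and let $\widehat{\mathcal V}$ be its voters. Each instrument votes for an interval, as in Windmeijer et al. [2021] and Guo [2023], so the winner is found by sorting.

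### 3.4. Point Estimate and Confidence Interval

Put $w_j=\operatorname{sign}(\widehat\gamma_j)$ on $\widehat{\mathcal V}$ and $w_j=0$ elsewhere. Estimate $w^{\mathsf T}\Gamma$ and $w^{\mathsf T}\gamma$ by (D1), and let $\widehat\beta$ be the ratio of the two estimates. The confidence interval is $\widehat\beta$ plus or minus the error bound in Section 4. We do not need $\widehat{\mathcal V}$ to equal $\mathcal V$.

### 3.5. The Majority Rule without Separation

For the class $\mathcal M$, screen with (D1) and recode the selected instruments so that $\check\gamma_j>0$. Compute $\widehat\Gamma,\widehat\gamma$ by (D2) or (D3). Shift each of these vectors by a constant so that its sum equals the (D1) estimate of that sum.

Let $\operatorname{TS}(x)$ be the sum of the entries of $x$ after deleting the $k$ largest and the $k$ smallest. Let $\widehat\beta$ minimize $|\operatorname{TS}(\widehat\Gamma-b\widehat\gamma)|$ over $b\in[-1,1]$. This function is piecewise linear with $O(m^2)$ pieces.

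## 4. Theoretical Results

### 4.1. The Plurality Rule without Limits on Computation

THEOREM 1. *Assume (2).*

*(a) Suppose $g\delta\ge C\tau_0$. Uniformly on $\mathcal P$, the exhaustive version satisfies $|\widehat\beta-\beta|\le C\rho$ with probability at least $1-C/p$. No estimator has radius $c(n^{-1/2}+\Delta)/(g\sqrt m)$, even if $\mathcal S$ is known and all instruments are known to be valid.*

*(b) If $g\delta\le c\tau_0/\log^3p$, no estimator has radius $1/4$ on $\mathcal P$.*

Thus the problem passes from inconsistency to the oracle rate within a polylogarithmic range of $g\delta$. The two bounds in (a) agree up to constants when $\Delta\ge\lambda$. Strength and separation enter the threshold only through their product.

### 4.2. The Plurality Rule in Polynomial Time

THEOREM 2. *Assume (2), and put $\rho_{\rm P}=\rho+B^2/(mg^2\delta)$.*

*(a) Suppose $g\ge C\tau_2$ and $g\delta\ge C\tau_1$. Uniformly on $\mathcal P$, the polynomial time version satisfies $|\widehat\beta-\beta|\le C\rho_{\rm P}$ with probability at least $1-C/p$.*

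*(b) Assume (BPC) and the conditions of (a). No polynomial time estimator has radius $c\rho_{\rm P}/\log^7p$ on $\mathcal P$.*

*(c) Assume (BPC). If $g\le c\tau_2/\log^4p$ or $g\delta\le c\tau_1/\log^4p$, no polynomial time estimator has radius $1/4$ on $\mathcal P$.*

Each thresholding stage has its own barrier. The level $\tau_2$ governs finding the relevant instruments, and $\tau_1$ governs finding the winner of the vote. When $\Delta\ge\lambda$, the oracle rate further requires $g\delta\gtrsim\min\{\Delta,m^{-1/2}\}$, up to logarithms.

For an example, take $m=n^{1/3}$, $s=n^{2/3}$, $p=n^2$ and $g=1$. Table 2 shows the four regimes.

| Separation | Any estimator | Polynomial time, under (BPC) |
|---|---|---|
| $\delta\ll n^{-1/2}$ | inconsistent | inconsistent |
| $n^{-1/2}\ll\delta\ll n^{-5/12}$ | $n^{-1/2}$ | inconsistent |
| $n^{-5/12}\ll\delta\ll n^{-1/3}$ | $n^{-1/2}$ | $n^{-5/6}/\delta$ |
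| $n^{-1/3}\ll\delta$ | $n^{-1/2}$ | $n^{-1/2}$ |

Table 2: Optimal worst-case error in the example, ignoring logarithms.

### 4.3. The Majority Rule without Separation

THEOREM 3. *Assume (2) and $g\ge C(\lambda+\Delta)$. Put*

$$r_{\rm E}=\rho+\frac{k\lambda}{gm},\qquad r_{\rm P}=r_{\rm E}+\frac{\sqrt k\,B}{gm}.$$

*(a) Uniformly on $\mathcal M$, with probability at least $1-C/p$, the estimator of Section 3.5 has error at most $Cr_{\rm E}$ with (D2) and at most $Cr_{\rm P}$ with (D3).*

*(b) No estimator has radius $cr_{\rm E}/\log^3p$ on $\mathcal M$.*

*(c) Under (BPC), no polynomial time estimator has radius $cr_{\rm P}/\log^4p$ on $\mathcal M$.*

Both rates are of order $\rho$ when $k\le\sqrt m$. Now take $k\asymp m$ and $g\asymp1$, and ignore logarithms. Within the range (2), uniformly valid intervals of length $n^{-1/2}$ exist exactly when $s\lesssim\sqrt{nm}$. Under (BPC), they can be computed in polynomial time exactly when $s\lesssim\max\{\sqrt n\,m^{1/4},m\}$.

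## 5. Conclusion and Discussion

With many covariates, the strength and separation conditions of TSHT have a statistical part and, under (BPC), a computational part. We have determined both up to logarithms.

The results have several limits. Assumption (BPC) is used with unequal sides, and we do not derive it from the ordinary planted clique conjecture. Plurality leads of size $o(m)$ are not covered. The procedures use the class parameters and large constants. Their intervals are conservative, and we claim neither asymptotic normality nor good finite-sample performance.

## A. Supplementary Materials: Proofs of Theorems

The lemmas are proved in Section B. When a lower bound splits into cases, we pass to a subsequence on which one case holds.

### A.1. Proof of the Upper Bounds

LEMMA 1. *Assume (R1)–(R3) and (2), and fix $w$ and $J$. With probability at least $1-Cp^{-2}$, the vector $h=\theta-\widetilde\theta$ satisfies*

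$$\|h\|_2+\|Wh\|_2/\sqrt n\le C\sqrt\Delta,\qquad\|h\|_1\le Cs\lambda, \tag{4}$$

*and the following hold.*

*(a) (D1) is feasible and has error at most $C\|w\|_2(\lambda+\Delta)$.*

*(b) (D2) is feasible and $\widehat\theta_J-\theta_J=\xi+\zeta$, where $\|\xi\|_\infty\le C\lambda$ and $\|\zeta_I\|_2\le C\Delta$ for all $|I|\le2s$.*

*(c) If $|J|\le2m$, then (D3) is feasible and $\widehat\theta_J-\theta_J=\xi+\zeta$, where $\|\xi\|_\infty\le C\lambda$ and $\|\zeta\|_2\le CB$.*

*On this event, (D1) and (D3) can be solved in polynomial time.*

LEMMA 2. *Take a distribution in $\mathcal P$ and suppose $|\mathcal S\setminus\widehat{\mathcal S}|\le\eta m/4$. Suppose the errors of $\widehat\Gamma$ and $\widehat\gamma$ on $\widehat{\mathcal S}$ each have the form $\xi+\zeta$, with $\|\xi\|_\infty\le C_1\lambda$ and $\|\zeta\|_2\le C_1B_0$. If $g\delta\ge C_2(\lambda+B_0/\sqrt m)$ with $C_2$ large enough, then the loading of Section 3.4 satisfies*

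$$w^{\mathsf T}\gamma\ge\eta mg/3,\qquad|w^{\mathsf T}\pi|\le CB_0^2/(g\delta).$$

Put $B_0=\Delta$ when (D2) is used and $B_0=B$ when (D3) is used.

*Theorems 1(a) and 2(a).* Call $j$ misjudged if $|\check\gamma_j-\gamma_j|\ge g/2$. We first show that at most $\eta m/4$ indices are misjudged.

- With (D2), a misjudged index has $|\zeta_j|\ge g/4$. Any set of at most $2s$ such indices therefore has size at most $C\Delta^2/g^2\le\eta m/4$. Since $\eta m/4<2s$, this bounds their total number.
- With (D1), no index is misjudged, by Lemma 1(a) and a union bound.
- With the Lasso, the number is at most $C\Delta/g^2\le\eta m/4$, by (4).

Hence $|\widehat{\mathcal S}|\le2m$. Conditioning on the first part of the sample, Lemma 1 verifies the hypotheses of Lemma 2.

On the third part, both (D1) estimates have error at most $C\sqrt m(\lambda+\Delta)\le Cm\tau_0\le\eta mg/6$. Since $w^{\mathsf T}\Gamma-\beta w^{\mathsf T}\gamma=w^{\mathsf T}\pi$,

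$$|\widehat\beta-\beta|\le\frac{C}{mg}\Big\{\sqrt m(\lambda+\Delta)+\frac{B_0^2}{g\delta}\Big\}.$$

For $B_0=B$ this is $C\rho_{\rm P}$. For $B_0=\Delta$ we have $B_0^2/(g\delta)\le\sqrt m\Delta$, which gives $C\rho$.

*Theorem 3(a).* By Lemma 1(a), screening recovers $\mathcal S$ and all signs. The shifts in Section 3.5 are at most $C(\lambda+B_0/\sqrt m)$.

For $|b|\le1$, consider the error of $\widehat\Gamma-b\widehat\gamma$ after shifting. Its sum over $\mathcal S$ is at most $C\sqrt m(\lambda+\Delta)$ in absolute value. Its sum over any $2k$ indices is at most $C(k\lambda+\sqrt kB_0)$. So its sum over any $|\mathcal S|-2k$ indices is at most

$$t_0=C\{\sqrt m(\lambda+\Delta)+k\lambda+\sqrt kB_0\}.$$

Since $\pi_{\mathcal S}$ has at most $k$ nonzero entries, order statistics satisfy $x_{(i-k)}\le(x+\pi_{\mathcal S})_{(i)}\le x_{(i+k)}$ for every $x$. Thus $\operatorname{TS}(x+\pi_{\mathcal S})$ lies between the smallest and the largest sum of $|\mathcal S|-2k$ entries of $x$. Taking $x$ to be $(\beta-b)\gamma_{\mathcal S}$ plus the error gives

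$$|\operatorname{TS}(\widehat\Gamma-\beta\widehat\gamma)|\le t_0,\qquad|\operatorname{TS}(\widehat\Gamma-b\widehat\gamma)|\ge\eta mg|b-\beta|-t_0 .$$

Therefore $|\widehat\beta-\beta|\le2t_0/(\eta mg)$, as required. ∎

### A.2. A Gaussian Family for the Lower Bounds

Let $Z\sim N(0,\mathrm I_{p_z})$, $\Xi\sim N(0,\mathrm I_{p_x})$ and $U,U'\sim N(0,1)$ be independent. For $a\ge0$, $u\in\mathbb R^{p_z}$ and $L\subseteq[p_x]$ with $|L|\le s$, put

$$X=a(U-u^{\mathsf T}Z)1_L+\Xi. \tag{5}$$

For $l\in L$ we have $X_l+au^{\mathsf T}Z=aU+\Xi_l$. Hence

$$\mathbf E(U\mid Z,X)=\vartheta\,u^{\mathsf T}Z+\frac{a\,1_L^{\mathsf T}X}{1+a^2|L|},\qquad\vartheta=\frac{a^2|L|}{1+a^2|L|}.$$

We always choose parameters with

$$a^2s(1+\|u\|_2^2)\le1/16. \tag{6}$$

Every unit linear combination of $W$ then has standard deviation in $[3/4,5/4]$, so (R1) holds. We generate $(Y,D)$ in one of two ways.

*Type I.* Take $|J_0|\le m$, with $\Gamma^0$ and $u$ supported on $J_0$. Put $Y=Z^{\mathsf T}\Gamma^0+U$ and $D=g1_{J_0}^{\mathsf T}Z+U'$. Then $\Gamma=\Gamma^0+\vartheta u$ and $\gamma=g1_{J_0}$.

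*Type II.* Take $\|u\|_0\le m$ and $\sigma\in\{-1,1\}$. Put $Y=\sigma(U-U')$ and $D=U+U'$. Then $\gamma=\vartheta u$ and $\Gamma=\sigma\gamma$. The law of $(Y,D,Z)$ does not depend on $\sigma$.

Both types are jointly Gaussian. They satisfy (R2) and the sparsity bounds in (R3).

Type I has two layouts. The *one-cluster layout* has $J_0=[m]$ and $\Gamma^0=0$. In the *two-cluster layout*, $J_0$ is the union of disjoint sets $J_1,J_{-1}\subseteq[m]$ of size $m'=\lfloor m/2\rfloor$, and $\Gamma^0=g(1_{J_1}-1_{J_{-1}})/2$.

### A.3. Proof of the Statistical Lower Bounds

LEMMA 3. *In Type I, take $\|u\|_2\le1$ and $a^2=\nu\log p/(4n)$, and let $L$ be a uniform $s$-subset. Then (6) holds and $\nu\Delta/5\le\vartheta\le\Delta$. The law of the sample, mixed over $L$, is within total variation $o(1)$ of its law when $a=0$.*

LEMMA 4. *Let $\ell=\lceil\log p\rceil$ and $0<\kappa\le1/(2\ell^2)$. There are distributions $F_0,F_1$ on $\kappa\mathbb Z\cap[-1,1]$, with $F_0(\{0\})\ge1-\kappa\ell^2$ and $F_1(\{\kappa\})\ge1-\kappa\ell^2$, that have the following property. In Type I with $a=0$, add $y/(2\sqrt n)$ to $\Gamma^0$, where the $y_j$, $j\in J_0$, are independent and each follows some mixture of $F_0$ and $F_1$. Any two such priors give laws of the sample within total variation $o(1)$.*

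We use the usual testing argument. Suppose two priors are supported on the class with probability $1-o(1)$, their values of $\beta$ differ by more than $2r$, and their sample laws are within total variation $1/4$. Then no estimator has radius $r$.

*Theorem 1(a).* Use the one-cluster layout with $a=0$, for which $\beta=0$. Replacing $\Gamma^0$ by $1_{[m]}/(2\sqrt{nm})$ gives $\beta=1/(2g\sqrt{nm})$. The Kullback–Leibler divergence is $1/8$, so the total variation is at most $1/4$.

Alternatively, Lemma 3 with $u=1_{[m]}/\sqrt m$ gives $\beta=\vartheta/(g\sqrt m)$. In both comparisons $\mathcal V=\mathcal S=[m]$ and $|\beta|\le1$. The larger of the two values of $\beta$ gives the bound.

*Theorem 1(b).* Use the two-cluster layout. For each sign $\sigma$ we construct a prior with $\beta=\sigma/2$.

First suppose $\Delta/\sqrt m\ge\lambda$. Choose $J'\subset J_{-\sigma}$ of size $\lfloor m'/2\rfloor$ and apply Lemma 3 with $u=-\sigma1_{J'}/\sqrt m$. The ratios are

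$$\sigma/2,\qquad-\sigma/2,\qquad-\sigma\{1/2+\vartheta/(g\sqrt m)\},$$

with multiplicities $m'$, $\lceil m'/2\rceil$ and $\lfloor m'/2\rfloor$. Since $\vartheta/(g\sqrt m)\ge\delta$, these distributions are in $\mathcal P$. Both mixtures are within $o(1)$ of the same law.

Now suppose $\Delta/\sqrt m<\lambda$. Choose $\delta'\in[\delta,2\delta]$ such that $1/(2\delta')$ is an integer, and put $\kappa=2g\sqrt n\delta'$. The hypothesis gives $\kappa\ell^2\le1/20$. In Lemma 4, use $F_0$ on $J_\sigma$ and $(F_0+F_1)/2$ on $J_{-\sigma}$.

All ratios lie in $\delta'\mathbb Z$, so (IN3) holds. With probability $1-o(1)$, at least $0.94m'$ indices in $J_\sigma$ have $y_j=0$. Likewise, each of the values $0$ and $\kappa$ occurs at least $0.46m'$ times in $J_{-\sigma}$. Every ratio other than $\sigma/2$ then occurs at most $0.06m'+0.54m'$ times, so (IN1-P) holds.

*Theorem 3(b).* The distributions used for Theorem 1(a) are in $\mathcal M$, and they suffice when $k\le\sqrt m$. For $k>\sqrt m$, also apply Lemma 4 in the one-cluster layout with $\kappa=k/(2m\ell^2)$. Draw all $y_j$ from $F_0$, or all from $F_1$.

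The number of exceptions to the modal value is binomial with mean at most $k/2$. So it is at most $k$ with probability $1-o(1)$. The two effects differ by $\kappa/(2g\sqrt n)\ge ck\lambda/(gm\log^{5/2}p)$. ∎

### A.4. Proof of the Computational Lower Bounds

From now on take $a=(100\,n\log p)^{-1/2}$ and $\vartheta_0=\Delta/(500\log^2p)$. If $s/4\le|L|\le s$, then $\vartheta\in[\vartheta_0,5\vartheta_0]$. Condition (6) holds whenever $\|u\|_2^2\le1/\Delta$.

LEMMA 5. *Assume (BPC). Let $n^\nu\le d\le n/4$ and $k_0=o(\sqrt d)$. Fix a Type I layout, or use Type II. Let $H_1,H_{-1}$ be random $p_z\times d$ matrices that can be sampled in polynomial time. Suppose that, uniformly over $k_0$-subsets $S\subseteq[d]$, the following hold for both signs $\sigma$ with probability $1-o(1)$:*

*(i) $\|H_\sigma\|\le1$;*

*(ii) for every $L$ with $s/4\le|L|\le s$, the distribution with $u=H_\sigma1_S$ is in a class $\mathcal C$ and has $\sigma\beta>r$.*

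*Then no polynomial time estimator has radius $r$ on $\mathcal C$.*

The next construction turns an unknown set $S$ into ratios with exact ties. Fix $J\subseteq[m]$ with $|J|\ge m/3$, and an integer $t\ge1$. For each $i\in[m]$, throw $t$ balls independently and uniformly into the bins $J$. Let $H^J$ be the $p_z\times m$ matrix whose $i$th column is the resulting vector of counts minus $(t/|J|)1_J$.

LEMMA 6. *With probability $1-o(1)$, $\|H^J\|\le4\sqrt t\log p$.*

For Type I, take $d=m$ and

$$k_0=\Big\lceil\frac{\sqrt m}{\log p}\Big\rceil,\qquad x_*=\frac{B}{2000\,m^{1/4}\log^3p},\qquad H_\sigma=-\sigma\frac{x}{\vartheta_0}H^J,\quad\text{where }0<x\le\frac{x_*}{\sqrt t}.$$

By Lemma 6, $\|H_\sigma\|\le B/(m^{1/4}\Delta)\le1$. Also $\|u\|_2^2\le B^2/\Delta^2\le1/\Delta$. Let $O_j$ count the balls in bin $j$ among the $k_0t$ balls thrown for $i\in S$. Then, for some $x'\in[x,5x]$,

$$\Gamma_j=\Gamma_j^0-\sigma x'\Big(O_j-\frac{k_0t}{|J|}\Big),\qquad j\in J. \tag{7}$$

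All empty bins have the same ratio. Unequal ratios within $J$ differ by at least $x/g$.

*Theorem 2(c), separation.* If $B/\sqrt m\le\lambda$, Theorem 1(b) applies. Otherwise use the two-cluster layout with $J=J_{-\sigma}$, $t=\lfloor m'/k_0\rfloor$ and $x=g\delta$. This $x$ is allowed, because

$$x_*/\sqrt t\ge x_*\sqrt{k_0/m}\ge cB/(\sqrt m\log^{7/2}p).$$

On $J_\sigma$, all ratios equal $\sigma/2$. On $J_{-\sigma}$, they have the opposite sign and absolute value at least $1/2-5\delta\ge1/4$. So (IN3) holds.

There are $(1-o(1))m'$ balls in $m'$ bins. The expected fraction of empty bins tends to $e^{-1}$. By the bounded differences inequality, this fraction is in $[0.36,0.38]$ with probability $1-o(1)$. No ratio on $J_{-\sigma}$ then occurs more than $0.64m'$ times. Hence (IN1-P) holds with $\beta=\sigma/2$, and Lemma 5 applies.

*Theorem 2(b).* Put $x=g\delta$. If $x>x_*$, then

$$\frac{B^2}{mg^2\delta}\le\frac{C\Delta\log^3p}{g\sqrt m},$$

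and the lower bound of Theorem 1(a) suffices.

Otherwise use the one-cluster layout with $J=[m]$ and $t=\lfloor(x_*/x)^2\rfloor$. Since $x\ge C\tau_1$, we have $k_0t\le B^2/x^2\le m/4$. At least $3m/4$ bins are empty. By (7), the distribution is in $\mathcal P$ with $|\beta|\le5\delta/4$, and

$$\sigma\beta\ge\frac{xk_0t}{gm}\ge\frac{k_0x_*^2}{2gmx}\ge\frac{cB^2}{mg^2\delta\log^7p}.$$

Apply Lemma 5 and combine with Theorem 1(a).

*Theorem 3(c).* If $k\le\sqrt m$, then $r_{\rm P}\le3\rho$ and part (b) suffices. Otherwise use the one-cluster layout with $J=[m]$, $t=\lfloor k/k_0\rfloor$ and $x=x_*/\sqrt t$. At most $k$ bins are occupied, and $|\beta|\le5x_*/g\le1$. So the distribution is in $\mathcal M$, and

$$\sigma\beta\ge\frac{x_*k_0\sqrt t}{gm}\ge\frac{c\sqrt k\,B}{gm\log^{7/2}p}.$$

Apply Lemma 5 and combine with part (b).

*Theorem 2(c), strength.* If $\tau_2\le2\lambda$, Theorem 1(b) applies. Otherwise $\Delta>\lambda$, so $1/\Delta\le\sqrt n$. Use Type II, now with

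$$k_0=\min\Big\{m,\Big\lfloor\frac{\sqrt n}{\log n}\Big\rfloor\Big\},\quad d=\lceil k_0^2\log n\rceil,\quad t=\Big\lfloor\frac m{k_0}\Big\rfloor,\quad\omega^2=\min\Big\{1,\frac1{k_0\Delta}\Big\}.$$

By (2), $dt\le2m^2\log n\le p_z$. So there are disjoint $t$-sets $I_1,\dots,I_d\subseteq[p_z]$. For both signs, let the $i$th column of $H_\sigma$ be $\omega1_{I_i}/\sqrt t$. Then $\|H_\sigma\|\le1$ and $\|u\|_2^2\le1/\Delta$.

There are $k_0t\in[m/2,m]$ relevant instruments. All are valid, with $\beta=\sigma$. Their strength is

$$\frac{\vartheta\omega}{\sqrt t}\ge\vartheta_0\sqrt{\frac{\min\{k_0,1/\Delta\}}m}\ge\frac{c\min\{\Delta,\sqrt{\Delta/m}\}}{\log^{5/2}p}\ge g .$$

The distribution is therefore in $\mathcal P$, and Lemma 5 applies. ∎

## B. Supplementary Materials: Proof of Extra Lemmas

### B.1. Proof of Lemma 1

Bound (4) is the standard Lasso bound of Bickel et al. [2009]. Its restricted eigenvalue condition holds under (R1) when $\Delta\le c_0$ [Rudelson and Zhou, 2013].

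*Error bounds.* By (3), $\widehat\theta_J-\theta_J=\xi+\zeta$, where $\xi=A^{\mathsf T}\epsilon_1$ and $\zeta=Rh$. Given $W$, each $\xi_j$ is centred normal with variance at most $C/n$. So $\|\xi\|_\infty\le C\lambda$ with the stated probability. The same decomposition and Hölder's inequality give (a), because $s\lambda^2=\Delta$.

For (b), split $h$ into blocks of $2s$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|h\|_2+\|h\|_1/\sqrt{2s}\le C\sqrt\Delta$. Applying the constraint to each block gives $\|\zeta_I\|_2\le C\Delta$.

For (c), we have

$$\|Rh\|_2^2\le\frac{Km}n\|h\|_2^2+\|Q\|_\infty\|h\|_1^2\le C\sqrt m\Delta^2 .$$

We also have $\|Rh\|_2\le\|A\|\|Wh\|_2+\|h\|_2\le C\sqrt\Delta$. Together these give $\|\zeta\|_2\le CB$.

*Feasibility.* Put $\Omega=\Sigma^{-1}$ and $\widehat\Sigma=W^{\mathsf T}W/n$. Take $A=W\Omega w/n$ in (D1), and $A=W\Omega_{\cdot J}/n$ otherwise. The norm constraints on $A$ follow from the usual bound for a matrix with independent sub-Gaussian rows and at most $n$ columns.

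For fixed unit vectors $x,y$ and $1\le t\le n$, Bernstein's inequality gives

$$\mathbf P\{|x^{\mathsf T}\Omega(\widehat\Sigma-\Sigma)y|>C\sqrt{t/n}\}\le2e^{-t}.$$

Taking $t=C\log p$ proves feasibility of (D1). For (D2), take $t=Cs\log p$ and a union bound over $1/4$-nets of $2s$-sparse unit vectors. These nets contain at most $(9p)^{4s}$ pairs.

For (D3), put $V_i=\Omega_{J\cdot}W_i$ and $v_{il}=V_iW_{il}-\mathbf E(V_iW_{il})$. Column $l$ of $R$ is $n^{-1}\sum_iv_{il}$. For a unit vector $y$,

$$\mathbf E\|Ry\|_2^2\le n^{-1}\mathbf E\{\|V_1\|_2^2(W_1^{\mathsf T}y)^2\}\le Cm/n .$$

It therefore suffices to bound the entries of $Q=R^{\mathsf T}R-\mathbf ER^{\mathsf T}R$. Writing $\chi_i=\langle v_{il},v_{il'}\rangle$,

$$n^2Q_{ll'}=\sum_{i\ne i'}\langle v_{il},v_{i'l'}\rangle+\sum_i(\chi_i-\mathbf E\chi_i). \tag{8}$$

Let $q=\lceil4\log p\rceil$. For $I\subseteq[n]$, put $S_{I,l}=\sum_{i\in I}v_{il}$. Bernstein's inequality gives $\|\langle S_{I,l},x\rangle\|_{L^r}\le C\sqrt{nr}\|x\|_2$ for $2\le r\le n$. Using a $1/2$-net of size at most $5^{2m}$ and $r=2m+q$, we get

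$$\big\|\,\|S_{I,l}\|_2\,\big\|_{L^q}\le C\sqrt{n(m+q)} .$$

The first sum in (8) is four times the average of $\langle S_{I,l},S_{I^c,l'}\rangle$ over all $I$. The two vectors are independent. Conditioning on one of them bounds the $L^q$ norm of this sum by $Cn\sqrt{q(m+q)}\le Cqn\sqrt m$.

For the second sum, $\|\chi_i\|_{L^r}\le Cmr^2$ for $r\ge2$. Rosenthal's inequality holds with a constant at most $Cq$ [Johnson et al., 1985]. It bounds the $L^q$ norm by $Cq(\sqrt n\,m+n^{1/q}mq^2)\le Cqn\sqrt m$.

Markov's inequality and a union bound now give $\|Q\|_\infty\le C\sqrt m\lambda^2$ with probability at least $1-p^{-2}$.

Finally, take $K$ to be twice the constant needed above. The feasible sets of (D1) and (D3) are then bounded and contain a ball of inverse polynomial radius. The ellipsoid method finds feasible points in polynomial time. ∎

### B.2. Proof of Lemma 2

For $j\in\widehat{\mathcal S}$, put $e_j=|\widehat\Gamma_j-\Gamma_j|+2|\widehat\gamma_j-\gamma_j|$. Call $j$ good if $e_j\le g\delta/8$, and let $\mathcal B$ contain the other indices. The $\xi$ terms contribute at most $g\delta/16$ to $e_j$, so $\sum_{\mathcal B}e_j^2\le CB_0^2$. Hence

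$$|\mathcal B|\le\frac{CB_0^2}{(g\delta)^2}\le\frac{\eta m}8,\qquad\sum_{\mathcal B}e_j\le\frac{CB_0^2}{g\delta}\le\frac{\eta mg}6. \tag{9}$$

If $j$ votes for $b$, then

$$|\Gamma_j-b\gamma_j|\le\delta|\gamma_j|/4+e_j. \tag{10}$$

A good voter is relevant and has the correct estimated sign. By (10), its ratio is within $3\delta/8$ of $b$. By (IN3), all good voters for $b$ have the same ratio.

Every good valid instrument votes for $\beta$. So $\beta$ receives at least $|\mathcal V|-3\eta m/8$ votes. A value with no good valid voter receives at most $|\mathcal V|-7\eta m/8$ votes. It follows that all good members of $\widehat{\mathcal V}$ are valid and that $|\widetilde\beta-\beta|\le3\delta/8$. There are at least $|\mathcal V|-\eta m/2\ge\eta m/2$ such members.

An index with $w_j\gamma_j<0$ lies in $\mathcal B$ and has $|\gamma_j|\le e_j$. By (9), $w^{\mathsf T}\gamma\ge\eta mg/2-\eta mg/6=\eta mg/3$.

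Now take $j\in\widehat{\mathcal V}\setminus\mathcal V\subseteq\mathcal B$. We have $\delta|\gamma_j|\le|\pi_j|$, either by (IN3) or because $\gamma_j=0$. By (10),

$$|\pi_j|\le\tfrac58\delta|\gamma_j|+e_j\le\tfrac58|\pi_j|+e_j .$$

Thus $|\pi_j|\le3e_j$, and (9) bounds $|w^{\mathsf T}\pi|$. ∎

### B.3. Proof of Lemma 3

The first two claims follow from $a^2s=\nu\Delta/4$ and $\Delta\le c_0$.

The sample of $(Y,D,Z)$ has the same law in both experiments and determines $f=U-Zu\in\mathbb R^n$. With probability $1-o(1)$, $\|f\|_2^2\le4n$. Given $(Y,D,Z)$, the matrix $X$ is standard normal noise plus $af1_L^{\mathsf T}$.

Let $L'$ be an independent copy of $L$. When $\|f\|_2^2\le4n$, the conditional chi-squared divergence satisfies

$$1+\chi^2=\mathbf E\exp\{a^2\|f\|_2^2|L\cap L'|\}\le(1+sp^\nu/p_x)^s\le\exp(3p^{-\nu}).$$

Here we bounded the hypergeometric moment generating function by the binomial one. The divergence tends to zero, which proves the lemma. ∎

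### B.4. Proof of Lemma 4

Let $\Lambda=\kappa\mathbb Z\cap[-1,1]$ and let $f$ be a polynomial of degree at most $\ell$. Markov's polynomial inequality gives $\|f'\|_\infty\le\ell^2\|f\|_\infty$ on $[-1,1]$. Therefore $\|f\|_\infty\le2\max_\Lambda|f|$, and

$$|f(\kappa)-f(0)|\le2\kappa\ell^2\max_\Lambda|f| .$$

By the Hahn–Banach theorem, there is a signed measure $\alpha$ on $\Lambda$, of total variation at most $2\kappa\ell^2$, with $\int f\,d\alpha=f(\kappa)-f(0)$ for all such $f$. Its positive and negative parts have the same mass $\alpha_0\le\kappa\ell^2$. Define

$$F_0=\frac{\mathrm{Dirac}_0+\alpha_+}{1+\alpha_0},\qquad F_1=\frac{\mathrm{Dirac}_\kappa+\alpha_-}{1+\alpha_0}.$$

These distributions have the required atoms and the same first $\ell$ moments. Expanding in Hermite polynomials bounds the total variation between $F_0*N(0,1)$ and $F_1*N(0,1)$ by $(\sum_{j>\ell}1/j!)^{1/2}=o(1/m)$. So any two of the priors give laws for $G\sim N(y,\mathrm I)$ within total variation $o(1)$.

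We transfer this bound using an elementary fact. If $G\sim N(y,\mathrm I)$, $\|\Phi\|\le1$ and $\Xi$ is an independent standard normal vector, then

$$\Phi G+(\mathrm I-\Phi\Phi^{\mathsf T})^{1/2}\Xi\sim N(\Phi y,\mathrm I). \tag{11}$$

The matrix $\Phi=Z_{\cdot J_0}/(2\sqrt n)$ has norm at most one with probability $1-o(1)$. On that event, (11) simulates $Y-Z\Gamma^0$ from $G$. The rest of the sample does not depend on $y$, and processing cannot increase total variation. ∎

### B.5. Proof of Lemma 5

Suppose such an estimator exists. Let $T=\lceil\log^2p\rceil$ and consider (BPC) with

$$N_1=d+1,\qquad k_1=k_0+1,\qquad N_2=Tp_x,\qquad k_2=\lceil Ts/2\rceil .$$

These sizes are admissible by (2). We construct a test with vanishing errors.

*Step 1: bits to Gaussians.* Let $\mu=1/(5\sqrt{\log p})$, so that $a=\mu/(2\sqrt n)$. Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, using rejection sampling from $\varphi_0$.

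A Bernoulli$(1/2)$ entry becomes standard normal up to total variation

$$\int(\varphi_\mu-2\varphi_0)_+\le\mathbf P\{N(\mu,1)>(\log2)/\mu\}\le p^{-4}.$$

Since $N_1N_2p^{-4}\to0$, we may treat the matrix as i.i.d. standard normal noise plus $\mu$ on the planted submatrix. Split its columns into $T$ blocks of size $p_x$.

*Step 2: data sets.* Draw $H_1$ and $H_{-1}$. For each row $i$ and each block, let $G$ be that block with row $i$ moved to the top. Draw a fresh uniform sign $\sigma$ and $n$ fresh copies of $(Z,U,U')$, and form $(Y,D)$. Put

$$\Phi=\frac{[\,U,\ -ZH_\sigma\,]}{2\sqrt n},\qquad X=\Phi G+(\mathrm I-\Phi\Phi^{\mathsf T})^{1/2}\Xi,$$

where $\Xi$ is a fresh $n\times p_x$ standard normal matrix. If $\|\Phi\|>1$, put $X=\Xi$.

Run the estimator and record a success if $\sigma\widehat\beta>0$. Reject the null if some row $i$ has more than $7T/12$ successes. All of this takes polynomial time.

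*Step 3: the null.* By (11), $X$ is standard normal and independent of $(Y,D,Z,\sigma)$. The law of $(Y,D,Z)$ does not depend on $\sigma$. So each success has probability at most $1/2$.

For fixed $i$ and $H_{\pm1}$, the $T$ trials are independent. Hoeffding's inequality bounds the rejection probability by $(d+1)e^{-T/72}\to0$.

*Step 4: the alternative.* With probability $1-o(1)$, each block has between $s/4$ and $s$ planted columns. Condition on the planted sets and fix a planted row $i$. Let $S\subseteq[d]$ give the positions of the other planted rows after row $i$ is removed. With probability $1-o(1)$, the matrices $H_{\pm1}$ satisfy (i) and (ii) for this $S$. Condition on them too.

By (i), $2\sqrt n\|\Phi\|$ is at most the norm of an $n\times(d+1)$ standard normal matrix. So $\|\Phi\|\le1$ with probability at least $1-e^{-cn}$. In a block with planted columns $L$, (11) then shows that

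$$X=a(U-ZH_\sigma1_S)1_L^{\mathsf T}+\text{independent standard normal noise}.$$

Given $\sigma$, the data set is thus within total variation $e^{-cn}$ of an i.i.d. sample from (5) with $u=H_\sigma1_S$. By (ii), each of the $T$ independent trials for row $i$ succeeds with probability at least $2/3-o(1)$. The test rejects with probability tending to one, contradicting (BPC). ∎

### B.6. Proof of Lemma 6

Ignoring its zero rows, $H^J$ is a sum of $mt$ independent centred matrices $(1_{\{j\}}-1_J/|J|)1_{\{i\}}^{\mathsf T}$, one for each ball. Each has norm at most one. The two variance matrices have norms at most $mt/|J|\le3t$ and $t$. The rectangular matrix Bernstein inequality [Tropp, 2012] gives

$$\mathbf P(\|H^J\|>z)\le2m\exp\Big\{-\frac{z^2/2}{3t+z/3}\Big\}.$$

At $z=4\sqrt t\log p$, the right side is at most $2mp^{-2}\to0$. ∎

## References

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.

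Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Burman, A., Datta, A. and Ogburn, E. L. (2026). Selection-free inference for mode-based estimators under the plurality rule. arXiv:2612.04838.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* 49.

Fan, Q., Guo, Z. and Mei, Z. (2022). A heteroskedasticity-robust overidentifying restriction test with high-dimensional covariates. arXiv:2205.00171.

Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. *J. R. Statist. Soc.* B 85.

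Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Statist. Soc.* B 80.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Johnson, W. B., Schechtman, G. and Zinn, J. (1985). Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* 13.

Kang, H., Guo, Z., Liu, Z. and Small, D. (2024). Identification and inference with invalid instruments. arXiv:2407.19558.

Kang, H., Lee, Y., Cai, T. T. and Small, D. S. (2022). Two robust tools for inference about causal effects with invalid instruments. *Biometrics* 78.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

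Lin, Y., Windmeijer, F., Song, X. and Fan, Q. (2024). On the instrumental variable estimation with many weak and invalid instruments. *J. R. Statist. Soc.* B 86.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* 43.

Mei, Z., Fan, Q. and Guo, Z. (2026). Identification and robust inference for multiple treatments with possibly invalid instruments. arXiv:2607.21481.

Mitra, R. and Zhang, C.-H. (2016). The benefit of group sparsity in group inference with de-biased scaled group Lasso. *Electron. J. Statist.* 10.

Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inform. Theory* 59.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

van de Geer, S. and Stucky, B. (2016). χ²-confidence sets in high-dimensional regression. In *Statistical Analysis for High-Dimensional Data*. Springer.

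Windmeijer, F., Liang, X., Hartwig, F. P. and Bowden, J. (2021). The confidence interval method for selecting valid instrumental variables. *J. R. Statist. Soc.* B 83.

Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
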